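# The size of composite relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite relaxations convexify the outer-function of $\phi\circ f$ over a polytope $P$ that records $n$ bounded estimators for each of $d$ inner-functions. The resulting envelope can have exponentially many facets. We ask how many linear inequalities describe it when additional variables are allowed. For a fixed multilinear outer-function and equally spaced bounds, we prove a dichotomy. If the outer-function is supermodular after switching, then $\mathcal O(n\log^d n)$ inequalities describe its concave envelope. Otherwise, $\Omega(n^2)$ are necessary. We also treat the product of a fixed number $d\ge3$ of functions with values in $[0,1]$, for bounds with a common denominator at most $n^d$. Up to logarithmic factors, the worst-case size is $n$ for the concave envelope and $n^{\lceil d/2\rceil}$ for the convex envelope. The lower bounds use no complexity-theoretic assumption.

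*Key words:* Factorable programming; Composite relaxations; Extended formulations; Supermodularity; Nonnegative rank

---

## 1. Introduction

Global solvers for nonlinear programs need relaxations that are both tight and small. Factorable programming [16] keeps them small by relaxing each operator over the box given by the ranges of its operands. The composite relaxations of He and Tawarmalani [10] gain strength by replacing this box with a polytope $P$, which records $n$ underestimators of each of the $d$ operands together with their upper bounds.

In [11], the same authors described the concave envelope over $P$ of outer-functions that are concave-extendable and, possibly after switching some arguments, supermodular. The description consists of staircase inequalities. These can be separated in $\mathcal O(dn\log d)$ time, but their number is exponential in $n$, a drawback noted in [19]. The same envelopes underlie the mixed-integer relaxations of [12]. One can avoid separation by introducing a multiplier for each point of a grid, at the price of $(n+1)^d$ inequalities.

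This leaves two questions. Is there a formulation whose size is comparable to the separation time? If so, is supermodularity necessary for it, or only for the staircase description?

We answer both questions for multilinear outer-functions, with the outer-function fixed and $n$ growing. Call such a function *switchable* if it is supermodular after switching. First, for equally spaced bounds, we show that every switchable function has a formulation with $\mathcal O(n\log^dn)$ inequalities. Bounds with common denominator $N$ cost a further factor $\log^dN$ (Theorem 1). Second, we show that every other multilinear function requires $\Omega(h^{-2})$ inequalities, where $h$ is the largest gap between consecutive bounds. This remains true if an error of order $h^2$ is allowed (Theorem 3). For equally spaced bounds, the hypothesis of [11] is therefore exactly the condition for near-linear size. The quadratic bound is then tight, up to logarithms, for three variables and for bilinear functions on cycles. Third, we determine the worst-case exponent for products over rational boxes, when $d\ge 3$ and the bounds have a common denominator at most $n^d$. It is $1$ or $\lceil d/2\rceil$, according to the sign of the product (Theorem 4).

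Our main contribution is the lower bounds. They follow from a nonnegative rank estimate (Theorem 2), whose simplest case says that the convex hull of the vectors $(e_i,e_j,e_{i+j})$, $1\le i,j\le n$, has no formulation with $o(n^2)$ inequalities. We are not aware of a published lower bound for composite relaxations that is superlinear in $n$ for fixed $d$. The exponential bounds for the correlation polytope [7] require a growing number of variables. Polynomial gaps between dimension and formulation size are known for other polytopes [6, 15], and were recently obtained for the spanning tree polytope [20].

Several of our tools are borrowed. The upper bounds start from Goemans' relaxation of sorting networks [8]; see also [14]. The lower bounds test a nonnegative factorization [18, 3] against a weight matrix, as in [17]. Their pattern of zeros is modeled on unique disjointness [7] and is realized with an intersecting code [5]. Fourier analysis of nonnegative factors appears in [4], and bounded independence is used for exponential lower bounds in [21]. The step specific to our setting is Lemma 7. It shows that a nonnegative function on a lattice, when mapped randomly into a torus, is nearly invariant along a rank-one direction, except with probability inversely proportional to its mass.

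**Notation:** A function is *separable* if it is a sum of univariate functions. We write $\phi_{ik}$ for a mixed second derivative, and $\mathbb 1[\cdot]$ for an indicator. We let $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$. For $y\in\mathbb T^K$, $\|y\|$ is the largest distance of a coordinate of $y$ from zero. Implied constants depend only on $d$ in Section 3, and may also depend on $\phi$ in Section 4.

## 2. Problem setup and grid structure

### 2.1. Composite relaxations and their formulations

Let $\phi:[0,1]^d\to\mathbb R$ be multilinear and let $n\ge2$. The estimators of the $i^{\text{th}}$ inner-function have upper bounds $0=a_{i0}<\dots<a_{in}=1$, which we call *breakpoints*. Their *mesh* is the largest difference $a_{ij}-a_{i,j-1}$. Following [10, 11], let $P=\prod_iP_i$ and $Q=\prod_iQ_i$, where

$$P_i=\{u_i\in\mathbb R^{n+1}\mid 0\le u_{ij}\le\min\{a_{ij},u_{in}\}\text{ for all }j\},$$

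and $Q_i\subseteq P_i$ is the simplex with vertices $(a_{i0},\dots,a_{ij},a_{ij},\dots,a_{ij})$, $j=0,\dots,n$. Let $H_P$ and $H_Q$ be the hypographs of the concave envelopes of $\bar\phi(u)=\phi(u_{1n},\dots,u_{dn})$ over $P$ and $Q$. The composite relaxation is obtained from $H_P$ by linking the variables $u_{ij}$ to the estimators.

**Proposition 1 (Lemma 7 and Corollary 1 in [10]).** *We have $H_Q=H_P\cap(Q\times\mathbb R)$. Moreover, $(u,\eta)\in H_P$ if and only if $u\in P$ and there is $(s,\eta)\in H_Q$ with $u\le s$ and $u_{in}=s_{in}$ for all $i$.* □

**Definition 1.** A *formulation* of a polyhedron $R$ is a system of linear equations and inequalities whose solution set has $R$ as an affine image. The least number of inequalities in a formulation is the *extension complexity* $\operatorname{xc}(R)$. For a hypograph $H$ and $\epsilon\ge0$, $\operatorname{xc}_\epsilon(H)$ is the least $\operatorname{xc}(R)$ over polyhedra with $H\subseteq R\subseteq H+(0,\epsilon)$. □

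It is convenient to pass to a grid $\mathcal G=\prod_i\{0,\dots,n_i\}$. Let

$$\Delta=\{z\mid 1\ge z_{i1}\ge\dots\ge z_{in_i}\ge0\text{ for all }i\}.$$

Its vertices are the points $\zeta(j)$, $j\in\mathcal G$, where $\zeta(j)_{il}=\mathbb 1[l\le j_i]$. Separable functions on $\mathcal G$ correspond to affine functions on $\Delta$. For $c:\mathcal G\to\mathbb R$, let

$$H(c)=\operatorname{conv}\{(\zeta(j),\eta)\mid j\in\mathcal G,\ \eta\le c(j)\}.$$

We denote by $\hat c$ the function with hypograph $H(c)$, and abbreviate $\operatorname{xc}(H(c))$ to $\operatorname{xc}(c)$.

**Lemma 1.** *Let $c(j)=\phi(a_{1j_1},\dots,a_{dj_d})$. Then $\operatorname{xc}(H_P)\le\operatorname{xc}(c)+\mathcal O(dn)$ and $\operatorname{xc}_\epsilon(c)\le3\operatorname{xc}_\epsilon(H_P)$.*

*Proof.* Since $\bar\phi$ is affine in each block of variables, its envelope over $Q$ is determined by the vertices of $Q$. Hence the map $z_{il}=(s_{il}-s_{i,l-1})/(a_{il}-a_{i,l-1})$ carries $H_Q$ bijectively onto $H(c)$. The first claim now follows from Proposition 1.

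For the second, intersect a polyhedron $R$ approximating $H_P$ with $Q\times\mathbb R$. This adds $d(n+1)\le2dn$ inequalities. We have $\operatorname{xc}(R)\ge dn$, because $R$ projects onto the polytope $P$ of dimension $dn$. □

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

**Lemma 2 ([18]; see also [3]).** *Consider any points of a polyhedron $R$ and any inequalities valid for $R$. The matrix of their slacks has nonnegative rank at most $\operatorname{xc}(R)+1$.* □

### 2.2. Supermodularity and switching

A multilinear function is supermodular on $[0,1]^d$ exactly when $\phi_{ik}\ge0$ there for all $i\ne k$.

**Definition 2.** The function $\phi$ is *switchable* if it becomes supermodular when some of its arguments $y_i$ are replaced by $1-y_i$. □

For multilinear functions, this is the hypothesis of Corollary 4 in [11]. If $c$ is supermodular on $\mathcal G$, the staircase triangulation (Proposition 3 in [11]) gives

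$$\hat c(z)=\int_0^1c\big(j(t)\big)\,\mathrm dt,\qquad\text{where } j_i(t)=\big|\{l\mid z_{il}>t\}\big|.\tag{1}$$

We will assemble formulations with the following operations.

**Lemma 3.**

1. *Adding a separable function to $c$, or reversing a coordinate of $\mathcal G$, does not change $\operatorname{xc}(c)$.*
2. *If the functions $c_l$ are supermodular and $w_l>0$, then $\operatorname{xc}(\sum_lw_lc_l)\le\sum_l\operatorname{xc}(c_l)$.*
3. *Let $c$ be supermodular, and let $\sigma_i:\{0,\dots,n_i'\}\to\{0,\dots,n_i\}$ be nondecreasing with $\sigma_i(0)=0$ and $\sigma_i(n_i')=n_i$. Then $c\circ\sigma$ is supermodular and $\operatorname{xc}(c\circ\sigma)\le\operatorname{xc}(c)+\sum_i(n_i'+1)$.*
4. *If $\mathcal G$ is a union of boxes $\mathcal G_l$, then $\operatorname{xc}(c)\le\sum_l(\operatorname{xc}(c|_{\mathcal G_l})+1)$.*

*Proof.* See Appendix A.

## 3. On switchable outer-functions

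In Section 3.1, we treat convex functions of a sum. In Section 3.2, we show that a supermodular multilinear function decomposes into such functions on small boxes, and that few boxes are needed.

### 3.1. Convex functions of a sum

The next lemma is the argument of [8], applied to a merging network.

**Lemma 4.** *Let $m=\sum_in_i$ and let $g$ be convex on $[0,m]$. Then $c(j)=g(j_1+\dots+j_d)$ is supermodular and $\operatorname{xc}(c)=\mathcal O((m+1)\log(m+2))$.*

*Proof.* The increments $w_l=g(l)-g(l-1)$ are nondecreasing, which gives supermodularity. By (1),

$$\hat c(z)=g(0)+\sum_lw_lz_{[l]},$$

where $z_{[l]}$ is the $l^{\text{th}}$ largest coordinate of $z$.

Batcher's networks [2] merge $d$ nonincreasing lists of total length $m$ with $\mathcal O(m\log(m+2))$ comparators. Replace each comparator, with inputs $p,q$, by variables $p',q'$ satisfying

$$p'\ge p,\qquad p'\ge q,\qquad p'+q'=p+q.$$

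Require $z\in\Delta$ and $\eta\le g(0)+\langle w,z'\rangle$, where $z'$ is the output of the network. Exact comparisons satisfy these constraints, so every point of $H(c)$ is feasible.

Conversely, consider a feasible solution. Label the $l^{\text{th}}$ largest input with $w_l$, breaking ties so that the labels are nondecreasing along each list. At each comparator, send the smaller label to $p'$. The negated labels form nonincreasing lists, so the labels leave the network in the order $w_1,\dots,w_m$. If $p$ and $q$ carry labels $\rho\le\rho'$, then

$$\rho p'+\rho'q'=\rho'(p+q)-(\rho'-\rho)p'\le\rho p+\rho'q.$$

The other case is symmetric. Thus the labeled sum never increases, and $\langle w,z'\rangle\le\sum_lw_lz_{[l]}$. □

**Example 1.** Let $\phi=y_1y_2$ and $a_{ij}=j/n$. Up to scaling and a separable function, $c(j)=(j_1+j_2)^2$. For $n=16$, the network has $65$ comparators. Their $130$ inequalities and the one for $\eta$ replace $\binom{32}{16}=601{,}080{,}390$ staircase inequalities. □

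### 3.2. Near-linear formulations

Let $\varrho=(3e)^{-d}$, and write $t(T)=\sum_{i\in T}t_i$.

**Lemma 5.** *Let $\psi(t)=\sum_S\gamma_S\prod_{i\in S}t_i$. Assume that $\gamma_{\{i,k\}}\ge0$ for all $i\ne k$, and that $|\gamma_S|\le\varrho\,\gamma_{\{i,k\}}$ whenever $\{i,k\}\subsetneq S$. Then, on $[0,1]^d$, $\psi$ is a separable function plus $\sum_Tg_T(t(T))$, where each $g_T$ is convex on $[0,d]$.*

*Proof.* For $s=|S|\ge3$, the polarization identity gives

$$\prod_{i\in S}t_i=\frac1{s!}\sum_{T\subseteq S}(-1)^{s-|T|}\,t(T)^s.$$

The second derivative of $x^s/s!$ is at most $e^d$ on $[0,d]$. Hence each term $\pm\gamma_S\,t(T)^s/s!$ becomes convex in $t(T)$ once we add $|\gamma_S|e^d\,t(T)^2/2$. The total coefficient of $t_it_k$ in the added terms is at most

$$\sum_{S\supsetneq\{i,k\}}2^{|S|-2}e^d|\gamma_S|\le3^{d-2}e^d\varrho\,\gamma_{\{i,k\}}\le\gamma_{\{i,k\}}.$$

Subtracting the added terms from the quadratic part of $\psi$ therefore leaves nonnegative multiples of the products $t_it_k$, plus a separable function. Each $t_it_k$ equals $(t_i+t_k)^2/2$ up to a separable function. □

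**Proposition 2.** *Let $\phi$ be multilinear and supermodular, let $1\le n_i\le n$, and let $c(j)=\phi(j_1/n_1,\dots,j_d/n_d)$. Then $\operatorname{xc}(c)=\mathcal O(n\log^dn)$.*

*Proof.* Partition $\{0,\dots,n_i\}$ from left to right into intervals $\{j,\dots,j+m\}$. Here $m$ is the largest of $0,1,2,4,8,\dots$ that does not exceed $\varrho\min\{j,n_i-j\}$. Since $m+1>\frac\varrho2\min\{j,n_i-j\}$, there are $\mathcal O(\log n)$ intervals.

Consider a product of these intervals, with lower corner $j$ and side lengths $m_1,\dots,m_d$. Put $y_i=j_i/n_i$ and $\psi(t)=\phi\big((y_i+t_im_i/n_i)_i\big)$. The coefficients of $\psi$ are

$$\gamma_S=\partial_S\phi(y)\prod_{l\in S}(m_l/n_l).$$

Being multilinear and nonnegative, $\phi_{ik}$ is a nonnegative combination of products whose factors are $y_l$ or $1-y_l$. Differentiating these products shows that, for $S\supseteq\{i,k\}$,

$$|\partial_S\phi(y)|\prod_{l\in S\setminus\{i,k\}}\min\{y_l,1-y_l\}\le\phi_{ik}(y).$$

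Thus $|\gamma_S|\le\varrho^{|S|-2}\gamma_{\{i,k\}}$, and Lemma 5 applies.

Let $M=\max_im_i$. If $M=0$, the box is a point. Otherwise every nonzero $m_i$ divides $M$, so $Mt_i$ is an integer at the grid points of the box. By Lemma 4 and parts 1–3 of Lemma 3, the restriction of $c$ to the box has extension complexity $\mathcal O((M+1)\log n)$.

For each $i$, the sum of $m_i+1$ over all boxes is $\mathcal O(n\log^{d-1}n)$. The same bound therefore holds for $M+1$, and part 4 of Lemma 3 completes the proof. □

**Theorem 1.** *Let $\phi$ be multilinear and switchable. If $a_{ij}=j/n$, then $\operatorname{xc}(H_P)=\mathcal O(n\log^dn)$. If all breakpoints are multiples of $1/N$, then $\operatorname{xc}(H_P)=\mathcal O(n\log^dn\,\log^dN)$.*

*Proof.* By Lemma 1 and part 1 of Lemma 3, it suffices to bound $\operatorname{xc}(c)$ for supermodular $\phi$. The first claim is then Proposition 2.

For the second, write the integers $N(a_{il}-a_{i,l-1})$ in binary. Let $\sigma_{ib}(j)$ count the indices $l\le j$ for which bit $b$ is one. Put $n_{ib}=\sigma_{ib}(n)$, and discard the bits with $n_{ib}=0$. With $w_{ib}=2^bn_{ib}/N$, we have

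$$a_{ij}=\sum_bw_{ib}\frac{\sigma_{ib}(j)}{n_{ib}},\qquad\sum_bw_{ib}=1.$$

Since $\phi$ is affine in each argument,

$$c(j)=\sum_{b_1,\dots,b_d}\Big(\prod_iw_{ib_i}\Big)\,\phi\Big(\frac{\sigma_{1b_1}(j_1)}{n_{1b_1}},\dots,\frac{\sigma_{db_d}(j_d)}{n_{db_d}}\Big).$$

There are $\mathcal O(\log^dN)$ terms. Apply Proposition 2 and parts 2 and 3 of Lemma 3. □

The same proof bounds $\operatorname{xc}(c)$ when the coordinates have different numbers of breakpoints, each at most $n+1$.

## 4. Lower bounds beyond supermodularity

Section 4.1 proves a nonnegative rank bound that does not involve $\phi$. Sections 4.2 and 4.3 locate the corresponding matrices among the slacks of composite relaxations.

### 4.1. Nonnegative rank via random maps into a torus

Fix $r\ge2$, let $k=2r-1$, and fix a matrix $L\in\mathbb Z^{k\times r}$ in which any $r$ of the rows $L_1,\dots,L_k$ are linearly independent. The basic example has rows $(1,0)$, $(0,1)$ and $(1,1)$. Constants in this subsection depend only on $L$.

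Choose positive integers $q\le q'$ with the following property. For every $i$ and every choice of $r$ rows, $qL_i$ is an integer combination of those rows, with coefficients whose absolute values sum to at most $q'$.

Let $K=r^3$, and split each $y\in\mathbb T^K$ into $r$ blocks $y^{(1)},\dots,y^{(r)}$ of $r^2$ coordinates. Call a block *small* if $\|y^{(b)}\|<1/(4q')$, and *large* if $\|qy^{(b)}\|\ge1/4$. A small block is not large. Define

$$U_i(y)=\frac1k-\mathbb 1\big[i\le r\text{ and }y^{(i)}\text{ is large}\big]+r\,\mathbb 1\big[\text{at least two blocks of }y\text{ are not small}\big].$$

For $Y\in\mathbb T^{K\times r}$, put $Y_i=YL_i^\top$ and $F(Y)=\sum_{i=1}^kU_i(Y_i)$. Let $\mathcal N$ be the open neighborhood of zero on which all blocks of all $Y_i$ are small.

**Lemma 6.** *The function $F$ is nonnegative and equals one on $\mathcal N$. For every nonzero $\mu\in\mathbb R^r$ and every subspace $E\subseteq\mathbb R^K$ with $\dim E<r^2$, there is $w\in E^\perp$ such that $F$ vanishes on $\mathcal N+w\mu^\top$.*

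*Proof.* The value on $\mathcal N$ is immediate. Nonnegativity is clear unless $Y_i^{(i)}$ and $Y_{i'}^{(i')}$ are large for two distinct $i,i'\le r$. Assume that they are.

If block $i$ were small in $r$ of the vectors $Y_1,\dots,Y_k$, the choice of $q$ and $q'$ would give $\|qY_i^{(i)}\|<1/4$. Hence block $i$ is not small in at least $r$ of these vectors, and the same holds for block $i'$. Since $2r>k$, some $Y_l$ has two blocks that are not small. It contributes $r$, which offsets all negative terms.

For the last claim, choose $i\le r$ with $L_i\mu\ne0$. Since $\dim E<r^2$, some nonzero $w\in E^\perp$ is supported on block $i$. Scale it so that the largest absolute coordinate of $q(L_i\mu)w$ is $1/2$. Adding $w\mu^\top$ to a point of $\mathcal N$ leaves all blocks other than block $i$ small, and makes $Y_i^{(i)}$ large. Therefore $F=1-1=0$. □

**Lemma 7.** *For every finite $\Omega\subseteq\mathbb Z^{K\times r}$ there is an integer $\Pi$ with the following property. Let $X\subseteq\mathbb Z^r$ be finite, and let $\alpha:X\to[0,1]$ have mass $A=\sum_x\alpha(x)>0$. Then $X$ can be partitioned into at most $\Pi$ parts, and each part $X'$ can be assigned a nonzero $\mu\in\mathbb R^r$, so that the following holds for every $\gamma>0$. If $\theta$ is uniform on $\mathbb T^K$, the span of*

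$$\Big\{\Xi\mu\ \Big|\ \Xi\in\Omega,\ \Big|\sum_{x\in X'}\alpha(x)\chi(\theta^\top\Xi x)\Big|>\gamma A\Big\}\tag{2}$$

*has dimension less than $r^2$, except with probability at most $|\Omega|^r\gamma^{-2r}/A$.*

*Proof.* For each subset of $\Omega$, including the empty one, let $E$ be the span of the columns of its members, and fix an integer basis of $E^\perp$. Let $\Lambda$ be the finite set of linear forms $\xi^\top\Xi$, where $\xi$ belongs to one of these bases and $\Xi\in\Omega$. Let $\mathcal V$ be the family of subspaces of dimension less than $r$ that are spanned by subsets of $\Lambda$, and put $\Pi=|\mathcal V|$.

We first construct the partition. A *fiber* of a space $V$ of linear forms is a maximal subset of $X$ on which all forms in $V$ are constant. Call the fiber *heavy* if its mass is at least $A^{1-\dim V/r}$. The only fiber of the zero space is heavy. Assign each $x$ to a space $V\in\mathcal V$ of largest dimension for which the fiber of $x$ is heavy.

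Let $X'$ be the part assigned to $V$, let $v=\dim V$, and let $\mu\ne0$ be annihilated by $V$. We claim that

$$\text{if }\lambda\in\Lambda\text{ and }\lambda\mu\ne0,\text{ then each level set of }\lambda\text{ in }X'\text{ has mass at most }A^{1-1/r}.\tag{3}$$

Indeed, $\lambda\notin V$. The part $X'$ meets at most $A^{v/r}$ fibers of $V$, because those fibers are heavy. Each fiber of $V+\mathbb R\lambda$ that meets $X'$ has mass at most $A^{1-(v+1)/r}$. This follows from maximality if $v+1<r$, and holds for $v+1=r$ because the fiber is then a single point. Multiplying the two bounds gives (3).

Call $\Xi$ *active* if it satisfies the inequality in (2). Suppose that the span of (2) has dimension at least $r^2$. We can then choose active matrices $\Xi_1,\dots,\Xi_r$ successively so that

$$\Xi_l\mu\notin E_{l-1}\qquad\text{for }l=1,\dots,r,\tag{4}$$

where $E_{l-1}$ is the span of the columns of $\Xi_1,\dots,\Xi_{l-1}$. This is possible because $\dim E_{l-1}\le r(r-1)$.

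Now fix any sequence satisfying (4), and fix $l$. Some vector $\xi$ in the chosen basis of $E_{l-1}^\perp$ has $\xi^\top\Xi_l\mu\ne0$. Replace $\theta$ by $\theta+t\xi$, where $t$ is independent and uniform on $\mathbb T$. This preserves the distribution of $\theta$, and does not affect whether $\Xi_1,\dots,\Xi_{l-1}$ are active. For each fixed $\theta$, orthogonality of characters and (3), with $\lambda=\xi^\top\Xi_l$, give

$$\mathbb E_t\Big|\sum_{x\in X'}\alpha(x)\chi(\theta^\top\Xi_lx)\chi(t\lambda x)\Big|^2\le A\cdot A^{1-1/r}.$$

By Markov's inequality,

$$\Pr[\Xi_1,\dots,\Xi_l\text{ are active}]\le\gamma^{-2}A^{-1/r}\Pr[\Xi_1,\dots,\Xi_{l-1}\text{ are active}].$$

Thus the whole sequence is active with probability at most $\gamma^{-2r}/A$. There are at most $|\Omega|^r$ sequences. □

**Theorem 2.** *There are constants $c_0,\epsilon_0>0$ and a family of functions $u_1^\omega,\dots,u_k^\omega:\mathbb Z\to\mathbb R$, indexed by $\omega$, such that:*

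1. *$\sum_iu_i^\omega(\ell_i)\ge-r$ for all $\ell\in\mathbb Z^k$;*
2. *$S(x,\omega):=\sum_iu_i^\omega(L_ix)\ge0$ for all $x\in\mathbb Z^r$;*
3. *for every finite $X\subseteq\mathbb Z^r$, the matrix $(S(x,\omega)+\epsilon_0)_{x\in X,\,\omega}$ has nonnegative rank at least $c_0|X|$.*

*Proof.* For $\omega=(\theta,\Theta)\in\mathbb T^K\times\mathbb T^{K\times r}$, let

$$u_i^\omega(\ell)=U_i(\ell\theta+\Theta L_i^\top),\qquad Y(x)=\theta x^\top+\Theta.$$

Then $S(x,\omega)=F(Y(x))$. The first two claims follow from the definition of $U_i$ and Lemma 6. From now on $\omega$ is uniformly distributed, so each $Y(x)$ is uniform on $\mathbb T^{K\times r}$.

Fix a continuous $\psi_0:\mathbb T^{K\times r}\to[0,1]$ that vanishes outside $\mathcal N$ and has mean $p>0$. Put

$$\epsilon_0=p/4,\qquad B=2+rk,\qquad\delta=p/(12B),$$

so that $S+\epsilon_0\le B$. Choose a real trigonometric polynomial $\psi(Y)=\sum_{\Xi\in\Omega}\psi_\Xi\,\chi(\langle\Xi,Y\rangle)$ that is uniformly within $\delta$ of $\psi_0$. Take $\Pi$ from Lemma 7, and then choose $\gamma>0$ with $2\Pi\gamma\sum_\Xi|\psi_\Xi|\le\delta$. Define

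$$W(x,\omega)=\psi_0(Y(x))-\mathbb 1[S(x,\omega)=0].$$

We first bound the weight of a rank-one matrix. Let $\alpha:X\to[0,1]$ have mass $A>0$, and apply Lemma 7. Outside an event of probability at most $C/A$, where $C=\Pi|\Omega|^r\gamma^{-2r}$, the span $E$ of (2) has dimension less than $r^2$ for every part.

Fix such an $\omega$ and a part $X'$. Take $w\in E^\perp$ from Lemma 6, and let $Z=w\mu^\top$. Then

$$\sum_{x\in X'}\alpha(x)\big[\psi(Y(x))-\psi(Y(x)-Z)\big]=\sum_{\Xi\in\Omega}\psi_\Xi\,\chi(\langle\Xi,\Theta\rangle)\big(1-\chi(-w^\top\Xi\mu)\big)\sum_{x\in X'}\alpha(x)\chi(\theta^\top\Xi x).$$

The terms with $\Xi$ active vanish because $w\in E^\perp$. The other terms total at most $\delta A/\Pi$ in absolute value.

Since $F$ vanishes on $\mathcal N+Z$, we also have $\psi_0(Y(x)-Z)\le\mathbb 1[S(x,\omega)=0]$. Replacing $\psi$ by $\psi_0$ and summing over the parts therefore gives

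$$\sum_x\alpha(x)W(x,\omega)\le3\delta A.$$

On the exceptional event, this sum is at most $A$. Consequently, for every measurable $\beta$ with values in $[0,1]$,

$$\mathbb E\sum_{x\in X}\alpha(x)\beta(\omega)W(x,\omega)\le3\delta\,\mathbb E\sum_{x\in X}\alpha(x)\beta(\omega)+C.\tag{5}$$

Now suppose that the matrix in the third claim is a sum of $\rho$ nonnegative rank-one terms. It has finitely many distinct columns, each occurring on a Borel set of indices $\omega$. We may take the factors to be constant on these sets, and hence measurable. Each term can be written as $b\,\alpha(x)\beta(\omega)$, with $\alpha,\beta$ as in (5) and $0<b\le B$. Summing (5) over the terms yields

$$(p-\epsilon_0)|X|\le\mathbb E\sum_{x\in X}(S+\epsilon_0)W\le3\delta B|X|+BC\rho,$$

where the first inequality holds because $F=1$ on $\mathcal N$. Hence $\rho\ge p|X|/(2BC)$. □

**Remark 1.** By Lemma 2 and the basic example, $\operatorname{conv}\{(e_i,e_j,e_{i+j})\mid1\le i,j\le n\}$ has extension complexity $\Theta(n^2)$. Its valid inequalities correspond to sequences satisfying $f(i)+g(j)\ge h(i+j)$, the constraints of $(\min,+)$-convolution. □

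The next lemma transfers Theorem 2 to grid functions.

**Lemma 8.** *Let $c:\mathcal G\to\mathbb R$, let $J=\prod_iJ_i\subseteq\mathcal G$, and let $\tau>0$. For $k$ distinct coordinates $i$, give each element of $J_i$ an integer label, so that every $j\in J$ has a label vector $\ell(j)\in\mathbb Z^k$. Let $G$ be separable on $J$, put $D=G-c$, and let $X\subseteq\mathbb Z^r$ be finite. Assume that:*

1. *$D\ge0$ on $J$;*
2. *$D(j)\ge r\tau$ whenever $j\in J$ and $\ell(j)\notin L\mathbb Z^r$;*
3. *for each $x\in X$, some $j^x\in J$ has $\ell(j^x)=Lx$ and $D(j^x)\le\epsilon_0\tau/2$.*

*Then $\operatorname{xc}_\epsilon(c)\ge c_0|X|-1$ for all $\epsilon\le\epsilon_0\tau/2$.*

*Proof.* Let $H(c)\subseteq R\subseteq H(c)+(0,\epsilon)$. By the first two assumptions and Theorem 2, the separable function

$$G^\omega(j)=G(j)+\tau\sum_iu_i^\omega(\ell_i(j))$$

is at least $c$ on $J$. Give its univariate terms sufficiently large values outside the sets $J_i$, so that it is at least $c$ on $\mathcal G$. Regard it as an affine function on $\Delta$. Then $\eta\le G^\omega(z)+\epsilon_0\tau/2$ is valid for $R$.

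By the third assumption, the points $(\zeta(j^x),\,G(j^x)-\epsilon_0\tau/2)$ lie in $R$. Their slacks in these inequalities are $\tau(S(x,\omega)+\epsilon_0)$. The result follows from Lemma 2 and Theorem 2. □

### 4.2. A dichotomy for multilinear outer-functions

For a point $y$, consider the graph that has an edge $ik$, signed as $\phi_{ik}(y)$, whenever this derivative is nonzero. A cycle is *unbalanced* if it has an odd number of negative edges.

**Lemma 9.** *If a multilinear $\phi$ is not switchable, then its graph has an unbalanced cycle at some point of $(0,1)^d$.*

*Proof.* See Appendix B.

**Theorem 3.** *Let $\phi$ be multilinear and not switchable. There is $c_\phi>0$ such that, for all breakpoints with mesh $h$ and all $\epsilon\ge0$,*

$$\operatorname{xc}_\epsilon(H_P)\ge\frac{c_\phi}{h^2+\epsilon}.$$

*Proof.* By decreasing $c_\phi$, we may assume that $h^2+\epsilon$ is sufficiently small. Having an unbalanced cycle is an open condition. We can therefore choose a point $y^0$ as in Lemma 9 at which every derivative of $\phi$ is nonzero, unless it vanishes identically.

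Renumber the coordinates so that $1,\dots,m$ is a shortest unbalanced cycle. It has no chord, since a chord would split it into two shorter cycles, one of them unbalanced. Fix each variable outside the cycle at the breakpoint nearest to its value in $y^0$. For small $h$, the nonzero derivatives keep their signs and stay bounded away from zero. All constants below are thus independent of the breakpoints.

We claim that there are intervals $I_l=[y_l^0-\rho,y_l^0+\rho]\subseteq(0,1)$, and coordinates $v_l=v_l(y_l)$ on them with $v_l(y_l^0)=0$ and $1/C\le|v_l'|\le C$, such that

$$\frac1C\sum_{l=2}^{m-1}q_l^2\le G-\phi\le C\sum_{l=2}^{m-1}q_l^2,\qquad q_l:=v_l-v_{l+1}-b_lv_1.\tag{6}$$

Here $G$ is separable, and the numbers $b_l$ are positive and sum to one.

Suppose first that the restriction of $\phi$ to the cycle is quadratic. This is always so when $m\ge4$, since any three vertices then include a nonadjacent pair. The cycle is unbalanced, so we can translate and scale the variables to bring the quadratic part to the form

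$$v_1v_2+\sum_{l=2}^{m-1}\kappa_lv_lv_{l+1}-v_mv_1,\qquad\kappa_l>0.$$

Adding $\sum_{l=2}^{m-1}\frac{\kappa_l}2(v_l-v_{l+1}-v_1/\kappa_l)^2$ gives a separable function, because the cross terms containing $v_1$ telescope. After rescaling $v_1$, this proves (6).

Otherwise $m=3$, and the restriction equals $\kappa\prod_{l=1}^3(y_l-p_l)$ plus an affine function, with $\kappa\ne0$. The product $\phi_{12}\phi_{13}\phi_{23}=\kappa^3\prod_l(y_l-p_l)$ is negative at $(y^0_1,y^0_2,y^0_3)$. Put

$$v_l=\pm\log\frac{y_l-p_l}{y_l^0-p_l},$$

with the plus sign only for $l=2$. The cubic term becomes $-\kappa_0\exp(q_2)$ with $\kappa_0>0$ and $b_2=1$. For a suitable separable $G$, we then have $G-\phi=\kappa_0(\exp(q_2)-1-q_2)$. This again proves (6).

We now apply Lemma 8 to the basic example, so $r=2$. Let $\delta=C'\sqrt{h^2+\epsilon}$, where $C'\ge6C$ is a large constant. Define the sets $J_l$ as follows.

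- For $l=1,m,2$, take the breakpoints in $I_l$ at which $v_l$ is within $Ch$ of a multiple $\ell\delta$, and label them by $\ell$. These coordinates correspond, in this order, to the rows of $L$.
- For the other coordinates of the cycle, take all breakpoints in $I_l$.
- Outside the cycle, take the single fixed breakpoint.

The first assumption of Lemma 8 follows from (6). If a label vector is not in $L\mathbb Z^2$, then

$$\Big|\sum_lq_l\Big|=|v_2-v_m-v_1|\ge\delta-3Ch\ge\delta/2.$$

By (6) and the Cauchy–Schwarz inequality, the second assumption holds with $\tau=\delta^2/(8mC)$.

Finally, let $X=\{x\in\mathbb Z^2\mid\|x\|_\infty\le\rho/(4C\delta)\}$. For $x\in X$, set $v_1=\delta x_1$ and $v_m=\delta x_2$, and solve $q_l=0$ for the other $v_l$. All these values are at most $\rho/(2C)$ in absolute value, so they are attained within $\rho/2$ of $y_l^0$. Rounding to the nearest breakpoints changes each $v_l$ by at most $Ch$. We obtain a point $j^x\in J$ with label vector $Lx$ and $D(j^x)\le9mC^3h^2$.

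For large $C'$, both this bound and $\epsilon$ are at most $\epsilon_0\tau/2$. Since $|X|=\Omega(\delta^{-2})$, Lemmas 8 and 1 complete the proof. □

**Corollary 1.** *Fix a multilinear $\phi$ and let $a_{ij}=j/n$.*

1. *If $\phi$ is switchable, then $\operatorname{xc}(H_P)=\mathcal O(n\log^dn)$.*
2. *If $\phi$ is not switchable, then $\operatorname{xc}(H_P)=\Omega(n^2)$.*
3. *If $d=3$, or if $\phi$ is bilinear and its graph is a cycle, then $\operatorname{xc}(H_P)=\mathcal O(n^2\log^{d-1}n)$.*

*Proof.* The first two claims follow from Theorems 1 and 3. In the third, fixing $y_1$ leaves a bilinear function whose graph is a forest, and such a function is switchable. Apply the proof of Theorem 1 to each of the $n+1$ slices of the grid, and use part 4 of Lemma 3. □

Theorem 3 in [11] states that the termwise relaxation of a bilinear function gives its concave envelope over $Q$ exactly when the graph is balanced. For equally spaced breakpoints, Corollary 1 shows that balance also decides whether any formulation of size $o(n^2)$ exists.

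### 4.3. Products of functions

After normalizing the ranges, a product of bounded functions, or its negative, has the outer-function $\phi(y)=\kappa\prod_{i=1}^d(y_i-p_i)$.

**Theorem 4.** *Fix such a function with $d\ge3$, $\kappa\ne0$ and rational $p_i$, and let $r=\lceil d/2\rceil$. Let $\operatorname{xc}^*(n)$ be the maximum of $\operatorname{xc}(H_P)$ over breakpoints with a common denominator at most $n^d$. If $\phi\ge0$ on $[0,1]^d$, then $\operatorname{xc}^*(n)=\mathcal O(n\log^{2d}n)$. Otherwise,*

$$\operatorname{xc}^*(n)=\Omega(n^r)\qquad\text{and}\qquad\operatorname{xc}^*(n)=\mathcal O(n^r\log^4n).$$

*Proof.* If $\phi\ge0$, no factor changes sign on $[0,1]$. After switching, $\phi$ is a positive multiple of a product of nonnegative increasing factors, and Theorem 1 applies.

For the second upper bound, we split the factors into two halves, in the manner of [13]. Introduce a probability distribution on the grid of the first $r$ coordinates, and another on the grid of the remaining ones. This takes $\mathcal O(n^r)$ inequalities. The vector $z$ and the laws of the two partial products are linear in these distributions.

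Each partial product takes at most $(n+1)^r$ values. When normalized to $[0,1]$, these values have a common denominator polynomial in $n$. Moreover, $\phi$ is a switchable function of the two partial products. By the proof of Theorem 1, $\mathcal O(n^r\log^4n)$ inequalities express that $\eta$ is at most the expectation of $\phi$ under some coupling of their laws. Every such coupling lifts to a coupling of the two distributions, by sampling each half conditionally on its product. We thus obtain a formulation of $H(c)$.

For the lower bound, let $k=2r-1\le d$. Let $A_1,\dots,A_{r-1}$ be the linear forms giving the $r^{\text{th}}$ differences of a sequence of length $k$. The integer sequences annihilated by these forms are generated from their first $r$ terms by an integer recurrence. They therefore form a lattice $L\mathbb Z^r$. They are also the values of polynomials of degree less than $r$, so any $r$ rows of $L$ are independent.

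Let $n$ be large, and put

$$m=\lfloor n/2\rfloor-1,\qquad M=2^{r+1}m+1,\qquad\nu=\sum_{l=1}^{r-1}M^{l-1}A_l.$$

For $\ell\in\{-m,\dots,m\}^k$ we have $|A_l\ell|<M/2$. Uniqueness of balanced expansions in base $M$ gives

$$|\nu\ell|\le M^{r-1},\qquad\text{and}\qquad\nu\ell=0\iff\ell\in L\mathbb Z^r.\tag{7}$$

No unit vector lies in $L\mathbb Z^r$, so each $\nu_i$ is a nonzero integer.

Choose an interior point $y^0$ with $\phi(y^0)<0$. Near $y^0$, let $v_i=\log\frac{y_i-p_i}{y_i^0-p_i}$ and $\Sigma=\sum_{i=1}^dv_i$. The function $G=\phi(y^0)(1+\Sigma)$ is separable, and

$$G-\phi=|\phi(y^0)|\,(\exp(\Sigma)-1-\Sigma)$$

lies between two positive multiples of $\Sigma^2$.

Let $\delta=\delta_0M^{1-r}$ and $N=\lceil C'/\delta\rceil$, where $\delta_0$ is a small constant and $C'$ is a large one. For $i\le k$ and each integer $|\ell|\le m$, solve $v_i=\delta\nu_i\ell$ for $y_i$. By (7), the solution is close to $y_i^0$. Round it to a multiple of $1/N$, and label the result by $\ell$. For large $C'$, these $2m+1$ points are distinct, and we take them as $J_i$. If $d>k$, let $J_d$ consist of the rounding of $y_d^0$. Add $0$, $1$ and further multiples of $1/N$ to obtain $n+1$ breakpoints in every coordinate. Their common denominator satisfies $N=\mathcal O(n^{r-1})$, and so $N\le n^d$.

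At a point of $J$ with label vector $\ell$, we have $\Sigma=\delta\,\nu\ell+\mathcal O(1/N)$. By (7), $G-\phi=\Omega(\delta^2)$ if $\ell\notin L\mathbb Z^r$, and $G-\phi=\mathcal O(\delta^2/C'^2)$ otherwise. For large $C'$, Lemma 8 therefore applies with $\tau$ a small multiple of $\delta^2$ and

$$X=\{x\in\mathbb Z^r\mid\|Lx\|_\infty\le m\}.$$

Since $|X|=\Omega(n^r)$, Lemma 1 gives the result. □

Taking $p=0$ and $\kappa=\pm1$ gives the exponents $1$ and $\lceil d/2\rceil$ for the concave and convex envelopes of $y_1\cdots y_d$.

## 5. Conclusions

We studied the number of linear inequalities needed to describe the envelope used in a composite relaxation. For a fixed multilinear outer-function and equally spaced breakpoints, this number is near-linear in $n$ when the outer-function is supermodular after switching, and at least quadratic in every other case. For products over rational boxes, with breakpoints of common denominator at most $n^d$, we determined the worst-case exponent.

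The lower bounds concern the envelope over $P$, before particular estimators are substituted, and we have not optimized their constants. Three questions remain open. Our upper bounds do not cover arbitrary real breakpoints. For $d\ge5$, we do not know the exponent for the convex envelope of the product when the breakpoints are equally spaced. Finally, we do not know whether semidefinite formulations obey the same dichotomy.

## Appendix A: Proof of Lemma 3

Both operations in part 1 transform $H(c)$ by an affine bijection.

For part 2, formula (1) is linear in $c$. Hence $(z,\eta)\in H(\sum_lw_lc_l)$ exactly when $\eta=\sum_lw_l\eta_l$ with $(z,\eta_l)\in H(c_l)$ for all $l$.

For part 3, $\sigma$ preserves coordinatewise maxima and minima, so $c\circ\sigma$ is supermodular. Given $z'$, define $z_{il}=z'_{ij}$, where $j$ is the least index with $\sigma_i(j)\ge l$. The counts in (1) then satisfy $j_i(t)=\sigma_i(j_i'(t))$, so $\widehat{c\circ\sigma}(z')=\hat c(z)$. It remains only to add the inequalities that define the domain of $z'$.

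For part 4, $H(c)$ is the convex hull of the union of affine copies of the sets $H(c|_{\mathcal G_l})$. These polyhedra have the same recession cone, so the disjunctive formulation of Balas [1] applies. □

## Appendix B: Proof of Lemma 9

Suppose first that no $\phi_{ik}$ takes both signs on the cube. At a generic interior point, the graph has an edge for every $\phi_{ik}$ that is not identically zero. If it had no unbalanced cycle, then by [9] its negative edges would form a cut. Switching one side of the cut would make every $\phi_{ik}$ nonnegative, a contradiction.

Otherwise, say that $\phi_{12}$ takes both signs. Choose two generic interior points at which its signs differ, and move from one to the other by changing one coordinate at a time. By genericity, $\phi_{12}$ is nonzero at all the intermediate points. It therefore changes sign along one coordinate, which cannot be $y_1$ or $y_2$. Call this coordinate $y_3$.

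With the remaining variables fixed, $\phi$ equals $\kappa\prod_{l=1}^3(y_l-p_l)$ plus an affine function, where $\kappa\ne0$ and $0<p_3<1$. Thus $\phi_{12}\phi_{13}\phi_{23}=\kappa^3\prod_l(y_l-p_l)$ is negative at some interior point. There the triangle on $1,2,3$ is unbalanced. □
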